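\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{{\bm{\sigma}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\UA}{\pi^{\mathrm{UA}}}
\allowdisplaybreaks

\title{Exact Minimax Simple Regret in Best-Arm Identification\\ with Unknown Finite Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the exact minimax simple regret of two-armed fixed-budget best-arm identification (BAI) when the outcomes are known only to have finite variances $\sigma^2(1)$ and $\sigma^2(2)$. For every even budget $T$, the smallest $C$ for which some adaptive algorithm has regret at most $C(\sigma(1)+\sigma(2))$ under all such distributions is $T^{-1/2}(1-1/T)^{(T-1)/2}$. The uniform allocation attains this value, even with $\sigma(1)+\sigma(2)$ replaced by the smaller quantity $\sqrt{\sigma^2(1)+\sigma^2(2)}$. Earlier optimality results with unknown variances are asymptotic, hold in local or parametric models, and favor the adaptive Neyman allocation. We show that, on the full finite-variance class, that allocation does not even attain the rate $T^{-1/2}$. We also characterize all attainable asymptotic regret guarantees that vanish with the variances. Finally, we extend the exact minimax theorem to any number of arms, and we show that the Neyman allocation is again asymptotically minimax when the variances are known.
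\end{abstract}

\section{Introduction}
We study an experimenter who has a fixed number of samples, assigns them sequentially to two treatment arms, and then recommends one arm. This is the fixed-budget best-arm identification (BAI) problem of the bandit literature \citep{Audibert2010,Bubeck2011} and the adaptive version of treatment choice in econometrics \citep{Manski2004}.

Our starting point is the main theorem of \citet{Kato2024}. It concerns an algorithm that estimates the standard deviations $\sigma(1)$ and $\sigma(2)$ and samples in proportion to them, the adaptive Neyman allocation. The theorem states that, on a class of smooth location-shift models and as the budget $T$ grows, the worst-case simple regret of this algorithm is $(\sigma(1)+\sigma(2))/\sqrt{eT}$, and that this value is minimax.

We remove both the distributional restrictions and the limit in $T$. Over all distributions with finite variances and all adaptive algorithms, we find the best constant in front of $\sigma(1)+\sigma(2)$ for every even $T$. The optimal algorithm turns out to be the uniform allocation, and its asymptotic guarantee is strictly smaller than $(\sigma(1)+\sigma(2))/\sqrt{eT}$ at every pair of variances.

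This section gives the setting, the results, and earlier work. Section~\ref{sec:alg} defines the algorithm. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Sections~\ref{sec:K} and~\ref{sec:known} treat more than two arms and known variances.

\subsection{Problem setting}
A model is a pair $P=(P(1),P(2))$ of distributions on $\mathbb{R}$. Arm $a$ has mean $\mu(a)$ and standard deviation $\sigma(a)\in(0,\infty)$, neither of which is known. An algorithm $\pi$ knows $T$, may use independent randomization, and works in two phases.
\begin{description}
\item[(1) Allocation phase:] In round $t=1,\dots,T$, it chooses an arm $A_t$ as a function of the past. It then observes a fresh draw $Y_t$ from $P(A_t)$.
\item[(2) Recommendation phase:] After round $T$, it outputs an arm $\widehat a_T$.
\end{description}
Its (expected) simple regret is
\[
\Regret_P(\pi)\coloneqq\max_a\mu(a)-\E_P\big[\mu(\widehat a_T)\big].
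\]

\paragraph{Notation.}
Let $N_T(a)$ be the number of draws of arm $a$, and let $x_\pm=\max\{\pm x,0\}$. For real $n\ge1$, define
\begin{equation}\label{eq:cn}
c_n\coloneqq\max_{0\le b\le1}b^{1/2}(1-b)^{n-1/2}=\frac1{\sqrt{2n}}\Big(1-\frac1{2n}\Big)^{n-1/2}.
\end{equation}
The maximum is attained at $b=1/(2n)$, and
\begin{equation}\label{eq:cnlimit}
\frac1{nc_n^2}=2\Big(1+\frac1{2n-1}\Big)^{2n-1}\ \uparrow\ 2e\qquad(n\to\infty).
\end{equation}

\subsection{Content of the paper}
The main result (Corollary~\ref{cor:main}) is that, for every even $T\ge2$,
\begin{equation}\label{eq:main}
\min_\pi\ \sup_P\ \frac{\Regret_P(\pi)}{\sigma(1)+\sigma(2)}=c_{T/2}=\frac1{\sqrt T}\Big(1-\frac1T\Big)^{(T-1)/2},
\end{equation}
where $\pi$ ranges over all algorithms and $P$ over all models. The uniform allocation $\UA$ attains the minimum and satisfies the stronger bound
\[
\Regret_P(\UA)\le c_{T/2}\sqrt{\sigma^2(1)+\sigma^2(2)}\ \sim\ \sqrt{\frac{\sigma^2(1)+\sigma^2(2)}{eT}}.
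\]
Asymptotically, no algorithm that meets the guarantee $(\sigma(1)+\sigma(2))/\sqrt{eT}$ improves on this stronger bound at even one pair of variances. More generally, every asymptotic guarantee that vanishes with the variances and is met by an adaptive algorithm is also met by sampling in fixed proportions. For the adaptive Neyman allocation, $\sqrt T$ times the worst-case regret diverges at every pair of variances (Proposition~\ref{prop:neyman}).

With $K$ arms and $T$ divisible by $K$, the identity \eqref{eq:main} holds with denominator $\sum_a\sigma(a)$ and value $c_{T/K}$ (Theorem~\ref{thm:K}).

For two arms, the table shows how the best asymptotic coefficient of $(\sigma(1)+\sigma(2))/\sqrt T$ depends on what is known.
\begin{center}
\begin{tabular}{llll}
\toprule
Prior knowledge & Coefficient & Allocation & Reference\\
\midrule
Variances are finite & $1/\sqrt e\approx0.607$ & uniform & Corollary~\ref{cor:main}\\
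Ratio of the variances & $1/\sqrt{2e}\approx0.429$ & Neyman & Corollary~\ref{cor:main}\\
Both variances & in $[0.214,\,0.25]$ & Neyman & Theorem~\ref{thm:known}\\
Outcomes are Gaussian & $\approx0.170$ & Neyman & \citet{Adusumilli2022}\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}
With two arms, the simple regret is the gap $|\mu(1)-\mu(2)|$ times the probability of misidentification. For a fixed gap and Gaussian outcomes with known variances, the Neyman allocation gives that probability its best exponential rate \citep{Glynn2004,Kaufmann2016}. The worst-case regret is governed instead by gaps of order $T^{-1/2}$.

For such gaps, \citet{Hirano2009} develop a local asymptotic theory of treatment rules. \citet{Adusumilli2022} proves that the Neyman allocation is minimax among adaptive designs in the diffusion limit, where the variances can be estimated at no first-order cost. The coefficient there is $\max_{x>0}x\Phi(-x)\approx0.170$, with $\Phi$ the standard normal distribution function. \citet{Kato2025} establishes asymptotic minimax and Bayes optimality of a two-stage Neyman allocation in exponential families. We do not lower the optimal constants of these regular models. We solve the problem on a much larger class, where the value and the optimal design are both different.

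The lower bound of \citet{Kato2024} is stated with coefficient $1/\sqrt e$ at each fixed pair of variances. It cannot hold in that form: an algorithm tuned to that pair attains about $0.170$ on Gaussian models, and at most $1/4$ on all models (Theorem~\ref{thm:known}). Our results identify a sense in which $1/\sqrt e$ is the right constant. It is optimal when one algorithm must serve all variances and all distributional shapes.

Exact finite-sample minimax regret rules are known for outcomes in a known bounded interval \citep{Stoye2009}. For estimation of the average treatment effect, \citet{Cai2024} and \citet{Yamin2026} show that a Neyman allocation estimated from a small pilot can be much worse than a balanced design. The failure in Proposition~\ref{prop:neyman} persists however many observations are used to estimate the variances.

Our upper bound rests on a sharp inequality for i.i.d.\ sums (Lemma~\ref{lem:key}). Extremal problems of this type go back to \citet{Hoeffding1955}. The closest work is the preprint of \citet{Li2024}, in which the constant $c_n$ already appears. Their Proposition~1 asserts that $\Prob(X_1+\dots+X_n\le0)\le(1+\mu^2/\sigma^2)^{-n}$ for every mean $\mu>0$. This would imply our lemma, but it is false in general. For $n=2$ and $\Prob(X=1)=0.9=1-\Prob(X=-1)$, the two sides are $0.19$ and $0.1296$. They also show that the largest expected positive part of the sample mean over centered two-point laws is $c_n\sigma$, and they state that two-point laws are extremal. That statement would imply our lemma as well. We have not verified it and do not use it.

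\section{The Uniform Allocation}\label{sec:alg}

\subsection{Fixed proportions in the allocation phase}
The uniform allocation $\UA$ draws each arm $\lfloor T/2\rfloor$ times.

We also use unequal proportions. Let $\mathcal W=\{w\in(0,1)^2\colon w(1)+w(2)=1\}$. For $w\in\mathcal W$ and large $T$, the algorithm $\pi^w$ draws arm $a$ exactly
\[
n(a)=k\lfloor w(a)T/k\rfloor\ \text{ times},\qquad k=\lfloor\sqrt T\rfloor .
\]
Thus $n(a)/T\to w(a)$. The Neyman proportions are $w^*(a)=\sigma(a)/(\sigma(1)+\sigma(2))$. In both algorithms, the outcomes of any leftover rounds are discarded.

\subsection{Sample means in the recommendation phase}
Both algorithms recommend the arm with the largest sample mean, breaking ties by the smallest index. This is the empirical success rule of \citet{Manski2004}. No variance estimate or truncation is used.

\section{Statistical models and lower bounds}\label{sec:lower}

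\subsection{Finite-variance models}
\begin{definition}[Finite-variance models]
For $\bs\in(0,\infty)^2$, let $\calP_\bs$ be the set of all models with standard deviations $\bs=(\sigma(1),\sigma(2))$. Define
\[
R_T(\pi,\bs)\coloneqq\sup_{P\in\calP_\bs}\Regret_P(\pi),\qquad
B(\pi,\bs)\coloneqq\limsup_{T\to\infty}\sqrt T\,R_T(\pi,\bs).
\]
In asymptotic statements, $\pi$ denotes a sequence of algorithms, one for each $T$.
\end{definition}
This class contains every location-shift model with the given variances. The lower bounds in this section use only mixtures of at most two Gaussian distributions, so they remain valid if smooth positive densities are required.

\subsection{Minimax lower bounds}
The first bound holds for every algorithm and every budget.

\begin{theorem}[Finite-sample lower bound]\label{thm:lower}
For every $T\ge2$ and every algorithm $\pi$,
\[
\sup_{\bs\in(0,\infty)^2}\frac{R_T(\pi,\bs)}{\sigma(1)+\sigma(2)}\ge c_{T/2}.
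\]
\end{theorem}

The second bound holds at all pairs of variances simultaneously. It needs a condition that excludes algorithms tuned to one scale.

\begin{definition}[Scale-adaptive algorithm]
We call $\pi$ scale-adaptive if $\liminf_{\bs\to\bm0}B(\pi,\bs)=0$.
\end{definition}
Any algorithm with a guarantee $B(\pi,\bs)\le C(\sigma(1)+\sigma(2))$ is scale-adaptive. For $w\in\mathcal W$, let
\[
B_w(\bs)\coloneqq\sqrt{\frac1{2e}\left(\frac{\sigma^2(1)}{w(1)}+\frac{\sigma^2(2)}{w(2)}\right)}.
\]

\begin{theorem}[Simultaneous lower bound]\label{thm:profile}
If $\pi$ is scale-adaptive, there is a single $w\in\mathcal W$ such that $B(\pi,\bs)\ge B_w(\bs)$ for all $\bs\in(0,\infty)^2$.
\end{theorem}

The third bound concerns algorithms that learn the Neyman proportions.

\begin{proposition}[Adaptive Neyman allocation]\label{prop:neyman}
Suppose that, under every Gaussian model with zero means, $N_T(1)/T$ converges in probability to the Neyman proportion $w^*(1)$ of that model. Then $\sqrt T\,R_T(\pi,\bs)\to\infty$ for every $\bs\in(0,\infty)^2$.
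\end{proposition}

The recommendation rule is arbitrary here. The allocation rule of \citet{Kato2024} satisfies the hypothesis. Its variance estimates converge almost surely to positive limits, whether or not an arm is drawn infinitely often. Its allocation probabilities therefore have positive limits, so both arms are drawn infinitely often and the limits are the Neyman proportions.

\subsection{Proofs of the lower bounds}
We add to a baseline model a rare outcome that the experiment may never see. This idea is due to \citet{Bahadur1956}; see also \citet{Devroye2016}. The next lemma is a version for adaptive experiments.

\begin{lemma}[Change of measure]\label{lem:change}
Let $P$ be a Gaussian model with means $\mu(a)$ and standard deviations $s(a)$. For each arm, choose a sign, a number $\sigma(a)\ge s(a)$, and a number $b(a)\in[0,1)$ that is positive if $\sigma(a)>s(a)$. There is a model $Q\in\calP_\bs$ with means
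\[
\mu(a)\pm\sqrt{\big(\sigma^2(a)-s^2(a)\big)\frac{b(a)}{1-b(a)}}
\]
such that, for every algorithm and every event $\mathcal E$ determined by its run,
\begin{equation}\label{eq:change}
\Prob_Q(\mathcal E)\ge\E_P\Big[\one_{\mathcal E}\prod_a(1-b(a))^{N_T(a)}\Big]
\ge\prod_a(1-b(a))^{\E_P[N_T(a)]}-\Prob_P(\mathcal E^c).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_t(a)$ be independent Bernoulli$(b(a))$ variables. Under $Q$, the outcome of arm $a$ in round $t$ is its Gaussian outcome plus
\[
\pm I_t(a)\sqrt{\frac{\sigma^2(a)-s^2(a)}{b(a)(1-b(a))}},
\]
with nothing added if $b(a)=0$. This gives the stated means and variances.

Run the algorithm under $P$ and $Q$ with the same Gaussian outcomes and the same randomization. Given the run under $P$, the probability that $I_t(A_t)=0$ for all $t$ is $\prod_a(1-b(a))^{N_T(a)}$. On that event, the two runs coincide by induction on $t$. This proves the first inequality. The second follows from Jensen's inequality and the fact that the product is at most one.
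\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C$ be the supremum, which we may assume finite. Put $n=T/2$ and $b=1/(2n)$. For small $s>0$, let $P$ be Gaussian with means $(\sqrt s,0)$ and standard deviations $(s,s)$. Its regret is at most $2Cs$, so $\Prob_P(\widehat a_T\ne1)\le2C\sqrt s$.

Some arm $a$ has $\E_P[N_T(a)]\le n$. Apply Lemma~\ref{lem:change} to this arm alone, with $\sigma(a)=1$ and $b(a)=b$. Take the negative sign if $a=1$ and the positive sign otherwise. Under $Q$, recommending arm~1 costs at least $\sqrt{(1-s^2)b/(1-b)}-\sqrt s>0$. Hence
\[
C(1+s)\ge\Regret_Q(\pi)\ge\left(\sqrt{\frac{(1-s^2)b}{1-b}}-\sqrt s\right)\Big((1-b)^n-2C\sqrt s\Big).
\]
Letting $s\to0$ gives $C\ge b^{1/2}(1-b)^{n-1/2}=c_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Choose $\bm s_j\to\bm0$ with $B(\pi,\bm s_j)\le j^{-2}$. Let $P_{j,T}$ be Gaussian with means $(1/(j\sqrt T),0)$ and standard deviations $\bm s_j$. Then
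\[
\limsup_{T\to\infty}\Prob_{P_{j,T}}(\widehat a_T\ne1)\le1/j .
\]
For each $j$, choose a subsequence of budgets along which $\E_{P_{j,T}}[N_T(a)]/T\to w_j(a)$. Then choose a subsequence of $j$ along which $w_j\to w$. These choices do not involve $\bs$.

Fix $\bs$ and $u(1),u(2)>0$. Apply Lemma~\ref{lem:change} with $b(a)=u^2(a)/T$, lowering arm~1 and raising arm~2. For large $j$, the event $\{\widehat a_T=1\}$ gives
\[
B(\pi,\bs)\ge\Big(\sum_au(a)\sqrt{\sigma^2(a)-s_j^2(a)}-\frac1j\Big)\Big(e^{-\sum_aw_j(a)u^2(a)}-\frac1j\Big).
\]
Letting $j\to\infty$, we obtain
\[
B(\pi,\bs)\ge\Big(\sum_au(a)\sigma(a)\Big)e^{-\sum_aw(a)u^2(a)}.
\]
If some $w(a)=0$, then $B(\pi,\cdot)\equiv\infty$, and any element of $\mathcal W$ satisfies the claim. Otherwise put $V=\sum_a\sigma^2(a)/w(a)$ and $u(a)=\sigma(a)/(w(a)\sqrt{2V})$. The right side becomes $\sqrt{V/(2e)}=B_w(\bs)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neyman}]
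Let $P$ be Gaussian with zero means and standard deviations $(s,\sigma(2))$, where $s<\sigma(1)$. For each $T$, some arm is recommended under $P$ with probability at least $1/2$. Apply Lemma~\ref{lem:change} to arm~1 with $b(1)=u^2/T$, choosing the sign that makes this recommendation wrong. The first inequality in \eqref{eq:change} and bounded convergence give
\[
\liminf_{T\to\infty}\sqrt T\,R_T(\pi,\bs)\ge\frac u2\sqrt{\sigma^2(1)-s^2}\,\exp\Big(-\frac{u^2s}{s+\sigma(2)}\Big).
\]
Let $s\to0$ and then $u\to\infty$.
\end{proof}

\section{Upper bound and minimax optimality}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $T\ge2$ and every $\bs\in(0,\infty)^2$,
\[
R_T(\UA,\bs)\le c_{\lfloor T/2\rfloor}\sqrt{\sigma^2(1)+\sigma^2(2)}.
\]
Moreover, $B(\pi^w,\bs)\le B_w(\bs)$ for every $w\in\mathcal W$.
\end{theorem}

\begin{corollary}[Exact minimax optimality]\label{cor:main}
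\leavevmode
\begin{enumerate}
\item[(i)] For even $T\ge2$, the identity \eqref{eq:main} holds and $\UA$ attains the minimum. For odd $T\ge3$, the minimax value lies in $[c_{T/2},c_{(T-1)/2}]$.
\item[(ii)] Let $G\ge0$ be a function with $G(\bs)\to0$ as $\bs\to\bm0$. Some algorithm satisfies $B(\pi,\cdot)\le G$ if and only if $B_w\le G$ for some $w\in\mathcal W$.
\item[(iii)] If $B(\pi,\bs)\le(\sigma(1)+\sigma(2))/\sqrt e$ for all $\bs$, then for all $\bs$,
\[
B(\pi,\bs)\ge B(\UA,\bs)=\sqrt{\big(\sigma^2(1)+\sigma^2(2)\big)/e}.
\]
\item[(iv)] If $B(\pi,\bs)\le C(\sigma(1)+\sigma(2))$ is required only for all $\bs$ with a given ratio $\sigma(1)/\sigma(2)$, the smallest attainable $C$ is $1/\sqrt{2e}$, and $\pi^{w^*}$ attains it.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) combine Theorem~\ref{thm:upper} with Theorems~\ref{thm:lower} and~\ref{thm:profile}, respectively.

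For (iii), take $w$ from Theorem~\ref{thm:profile}. Then $B_w(\bs)\le(\sigma(1)+\sigma(2))/\sqrt e$ for all $\bs$. Sending either standard deviation to zero gives $w(1),w(2)\ge1/2$, so $w=(1/2,1/2)$. Thus $B(\pi,\bs)\ge\sqrt{(\sigma^2(1)+\sigma^2(2))/e}$. This applies also to $\UA$, for which Theorem~\ref{thm:upper} and \eqref{eq:cnlimit} give the reverse inequality.

In (iv), the algorithm is scale-adaptive, and $\min_wB_w(\bs)=B_{w^*}(\bs)=(\sigma(1)+\sigma(2))/\sqrt{2e}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
The theorem follows from the next inequality.

\begin{lemma}\label{lem:key}
Let $X_1,\dots,X_n$ be i.i.d.\ with mean $\mu>0$ and variance $\sigma^2\in(0,\infty)$. Then
\[
\mu\,\Prob(X_1+\dots+X_n\le0)\le c_n\sigma .
\]
Equality holds for the Bernoulli distribution with mean $1/(2n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $\mu(1)>\mu(2)$; the opposite case is the same. Under $\UA$, let $X_i$ be the $i$th outcome of arm~1 minus the $i$th outcome of arm~2. These $\lfloor T/2\rfloor$ variables are i.i.d.\ with mean $\mu(1)-\mu(2)$ and variance $\sigma^2(1)+\sigma^2(2)$. A wrong recommendation implies $\sum_iX_i\le0$, so Lemma~\ref{lem:key} gives the first claim.

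Under $\pi^w$, divide the sample of each arm into $k$ equal blocks, and let $X_i$ be the difference of the $i$th block means. Its variance is $k\sum_a\sigma^2(a)/n(a)$. Hence
\[
R_T(\pi^w,\bs)\le\sqrt k\,c_k\Big(\sum_a\sigma^2(a)/n(a)\Big)^{1/2},
\]
and \eqref{eq:cnlimit} gives the second claim.
\end{proof}

To prove the lemma, we take an extremal distribution and use its first-order condition; \citet{He2026} use a similar step for the Berry--Esseen constant. We then split into two cases. One uses a covariance identity in the style of Stein's method. The other uses Lindeberg's replacement method with the test function $(1-s)_+^3$, of the kind used by \citet{Pinelis1994}.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $X=X_1$, $S=\sum_{i=1}^nX_i$, and $S'=S-X_1$. Let
\[
J=\frac\mu\sigma\,\Prob(S\le0),
\]
which is unchanged by positive rescaling of $X$. For Bernoulli$(b)$, we have $J=b^{1/2}(1-b)^{n-1/2}$, which gives the equality case. For $n=1$, Cantelli's inequality gives $J\le\mu\sigma/(\mu^2+\sigma^2)\le1/2=c_1$. Now let $n\ge2$, and suppose that some distribution has $J>c_n$.

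\medskip\noindent\emph{Step 1: an extremal distribution.}
Let $\mathcal X_L=[-L,0]\cup[1/L,L]$. The variable $X\one\{X\in\mathcal X_L\}$ is dominated by $|X|$ and, pointwise, equals $X$ for all large $L$. So, for some fixed $L$, a distribution on $\mathcal X_L$ has $J>c_n$.

Take a sequence with $J>c_n$ that maximizes $J$ among distributions on $\mathcal X_L$ with $\mu,\sigma>0$. We have $J\le\mu/\sigma$, and Chebyshev's inequality gives $J\le\sigma/(n\mu)$. Along the sequence, therefore,
\[
c_n<\mu/\sigma<1/(nc_n).
\]
Since $x\le Lx^2$ on $\mathcal X_L$, we also have $\mu\le L(\mu^2+\sigma^2)\le L(1+c_n^{-2})\mu^2$. Thus $\mu$ and $\sigma$ stay away from zero. Pass to a weakly convergent subsequence. The moments converge, and $\Prob(S\le0)$ is upper semicontinuous because the event is closed. The limit is a maximizer, and from now on $X$ has this distribution.

Put $x^*=\E X^2/\E X\ge1/L$. We claim that $X\le x^*$ almost surely. Otherwise $\widetilde X=\min\{X,x^*\}$ takes values in $\mathcal X_L$ and satisfies
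\[
\E(1-\widetilde X/x^*)^2<\E(1-X/x^*)^2=\frac{\sigma^2}{\mu^2+\sigma^2}<1 .
\]
Its mean $\widetilde\mu$ is therefore positive. Its probability of a nonpositive sum is at least $\Prob(S\le0)>0$, so its standard deviation $\widetilde\sigma$ is positive too. Since $\min_v\E(1-v\widetilde X)^2=\widetilde\sigma^2/(\widetilde\mu^2+\widetilde\sigma^2)$, we get $\widetilde\mu/\widetilde\sigma>\mu/\sigma$. This contradicts maximality.

After dividing by $x^*$, we may assume that
\[
X\le1,\qquad \E X=\E X^2=b\in(0,1),\qquad \Var X=b(1-b).
\]
Put $\lambda=nb=\E S$ and $p=\Prob(S\le0)\in(0,1)$. Then $J=p\sqrt{b/(1-b)}$, and $J>c_n$ together with \eqref{eq:cn} gives
\begin{equation}\label{eq:pbig}
p>(1-b)^n.
\end{equation}

\medskip\noindent\emph{Step 2: the first-order condition.}
Let $g(x)=\Prob(x+S'\le0)/p$. This function is nonnegative, nonincreasing, and left-continuous, and $\E g(X)=1$.

Multiply the distribution of $X$ by $1+\varepsilon\varphi$, where $\varphi$ is bounded and $\E\varphi(X)=0$. For small $|\varepsilon|$, this gives a distribution with the same support. The derivative of $\log J$ at $\varepsilon=0$ must vanish:
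\[
\E\left[\varphi(X)\left(ng(X)+\frac Xb-\frac{(X-b)^2}{2b(1-b)}\right)\right]=0 .
\]
The expression in parentheses is therefore almost surely equal to its mean, $n+1/2$. So, for almost every $x$ under the distribution of $X$,
\begin{equation}\label{eq:foc1}
n\big(1-g(x)\big)=\frac{x-b}b+\frac12-\frac{(x-b)^2}{2b(1-b)}.
\end{equation}
Equivalently,
\begin{equation}\label{eq:foc2}
g(x)=\gamma+(1-\gamma)\frac{(1-x)^2}{1-b},\qquad\text{where }\gamma\coloneqq1-\frac1{2\lambda}<1 .
\end{equation}
Let $\bar x\le1$ be the largest point of the support. By left-continuity, both identities hold at $\bar x$. Put $\theta=g(\bar x)$, so that $\theta\ge\max\{\gamma,0\}$.

\medskip\noindent\emph{Step 3: moments of the negative part.}
Let $m_j=\E[S_-^j]/p$ and $\kappa=\E[X^2(1-X)]$. The event $\{\bar x+S'\le0\}$ is independent of $X$ and has probability $p\theta$. On this event, $S_-\ge\bar x-X\ge0$. Hence
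\begin{equation}\label{eq:mj}
m_j\ge\theta\,\E(\bar x-X)^j\qquad(j=1,2).
\end{equation}
By symmetry, $-m_1=\E[S\mid S\le0]=n\E[Xg(X)]$. Also, $\E[X(1-X)^2]=-\kappa$ because $\E X=\E X^2$. Substituting \eqref{eq:foc2} gives
\begin{equation}\label{eq:kappa}
\kappa=2b(1-b)(\lambda\gamma+m_1).
\end{equation}

\medskip\noindent\emph{Step 4: the case $\theta\ge1/4$.}
Let $H(x)=\E(x+S')_+$. Its derivative is $1-pg(x)$ almost everywhere, so $H$ is $(1-p\theta)$-Lipschitz on $(-\infty,\bar x]$. By symmetry,
\[
\E[(S-\lambda)S_+]=n\,\mathrm{Cov}\big(X,H(X)\big)\le\lambda(1-b)(1-p\theta).
\]
On the other hand, $\E S_+=\lambda+pm_1$, and $\E S_+^2\ge(\E S_+)^2/(1-p)$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:cov}
\frac{p(\lambda+m_1)(\lambda+pm_1)}{1-p}\le\lambda(1-b)(1-p\theta).
\end{equation}

Let $\beta=3/4$ if $n=2$ and $\beta=5/6$ if $n\ge3$, so that $\beta\le1-1/(2n)$. Dropping the last term of \eqref{eq:foc1} at $\bar x$ gives $\bar x-b\ge\lambda(\beta-\theta)$. By \eqref{eq:mj},
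\[
m_1\ge\lambda r,\qquad\text{where } r=r(\theta)\coloneqq\theta(\beta-\theta)_+ .
\]
Now \eqref{eq:cov} yields
\[
nJ^2=\frac{\lambda p^2}{1-b}\le\frac{p(1-p)(1-p\theta)}{(1+r)(1+pr)}\le\frac{p(1-p)}{(1+r)\big(1+p(\theta+r)\big)}.
\]
For $z\ge0$, we have $\frac{1+pz}{p(1-p)}=\frac1p+\frac{1+z}{1-p}\ge(1+\sqrt{1+z})^2$. Thus
\[
\frac1{nJ^2}\ge\Psi(\theta)\coloneqq\big(1+r(\theta)\big)\Big(1+\sqrt{1+\theta+r(\theta)}\Big)^2 .
\]
On $[1/4,\beta]$, the function $r$ is concave, and hence so is $\log\Psi$. On $[\beta,\infty)$, the function $\Psi$ is increasing. It suffices to evaluate $\Psi$ at $1/4$ and $\beta$:
\begin{align*}
n=2:&\quad \Psi(\tfrac14)=\tfrac98\big(1+\sqrt{11/8}\big)^2>5.29, &\Psi(\tfrac34)&=\big(1+\sqrt{7/4}\big)^2>5.38;\\
n\ge3:&\quad \Psi(\tfrac14)=\tfrac{55}{48}\big(1+\sqrt{67/48}\big)^2>5.45, &\Psi(\tfrac56)&=\big(1+\sqrt{11/6}\big)^2>5.52 .
\end{align*}
By \eqref{eq:cnlimit}, $1/(2c_2^2)=128/27<4.75$, and $1/(nc_n^2)<2e<5.44$ for all $n$. So $J<c_n$, a contradiction.

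\medskip\noindent\emph{Step 5: the case $\theta<1/4$.}
Here $\gamma<1/4$, so $\lambda<2/3$ and $b<1/3$. Let $f(s)=(1-s)_+^3$, whose second derivative is $6$-Lipschitz. For fixed $s$, Taylor's formula gives
\[
f(s+x)=f(s)+f'(s)x+x^2\psi(x),\qquad \psi(x)=\int_0^1(1-v)f''(s+vx)\,dv,
\]
and $\psi$ is $1$-Lipschitz. A Bernoulli$(b)$ variable $I$ has the same first two moments as $X$. Since $X\le1$,
\[
\E f(s+X)-\E f(s+I)=\E\big[X^2(\psi(X)-\psi(1))\big]\le\kappa .
\]
Replace the $n$ summands of $S$, one at a time, by independent Bernoulli$(b)$ variables. This gives
\[
p(1+3m_1+3m_2+m_3)\le\E f(S)\le(1-b)^n+n\kappa .
\]
By \eqref{eq:pbig} and \eqref{eq:kappa},
\[
3m_1+3m_2+m_3<\frac{n\kappa}p\le2\lambda(1-b)^{1-n}(\lambda\gamma+m_1)\le\frac83(\lambda\gamma+m_1).
\]
The last step uses $(1-b)^{1-n}\le\exp\big(\frac{\lambda-b}{1-b}\big)\le e^{2/3}<2$. Because $z/3+z^3\ge z^2$ for $z\ge0$, we obtain
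\[
4m_2\le\frac{m_1}3+3m_2+m_3<\frac83\lambda\gamma .
\]
Hence $\theta\ge\gamma>0$ and $m_2<4\gamma/9$.

Put $d=1-\bar x$ and $v=1-b\in(2/3,1)$. By \eqref{eq:foc2} and $1-\gamma>3/4>3\theta$, we have $\theta\ge\gamma+3\theta d^2$. Also, $\E(\bar x-X)^2=v-2vd+d^2$. Thus \eqref{eq:mj} gives
\[
\theta(v-2vd+d^2)\le m_2<\frac49\gamma\le\frac49\theta(1-3d^2).
\]
Dividing by $\theta$ and minimizing over $d$, we find
\[
\frac49>v-2vd+\frac73d^2\ge v-\frac37v^2\ge\frac{10}{21}.
\]
This is false, so no distribution has $J>c_n$.
\end{proof}

\section{Extension to Multiple Arms}\label{sec:K}
With $K$ arms, define models, algorithms, and regret as before. Let $\UA$ draw each arm $\lfloor T/K\rfloor$ times and recommend the largest sample mean.

\begin{theorem}[Exact minimax regret with $K$ arms]\label{thm:K}
For all $T\ge K\ge2$,
\[
c_{T/K}\le\inf_\pi\sup_P\frac{\Regret_P(\pi)}{\sum_{a=1}^K\sigma(a)}\le\sup_P\frac{\Regret_P(\UA)}{\sum_{a=1}^K\sigma(a)}\le c_{\lfloor T/K\rfloor}.
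\]
In particular, $\UA$ is exactly minimax among all adaptive algorithms whenever $K$ divides $T$.
\end{theorem}

The theorem identifies the best constant in front of $\sum_a\sigma(a)$. It does not claim sharpness at each individual vector of variances.

\begin{proof}
\emph{Lower bound.} The proof of Lemma~\ref{lem:change} applies to any number of arms. Repeat the proof of Theorem~\ref{thm:lower} with $n=T/K$ and baseline means $(\sqrt s,0,\dots,0)$. The terms $2C\sqrt s$ and $C(1+s)$ become $KC\sqrt s$ and $C(1+(K-1)s)$, so the limit is again $C\ge c_n$.

\medskip\noindent\emph{Upper bound.} Let $n=\lfloor T/K\rfloor$ and $c=\sqrt n\,c_n$, so that $c^2>1/(2e)>0.18$. Relabel the arms so that arm~1 is best, keeping the tie-breaking order, and put $\Delta_a=\mu(1)-\mu(a)$. Let $\xi_a$ be the sample mean of arm $a$ minus $\mu(a)$, and let $s_a=\sigma(a)/\sqrt n$ be its standard deviation. With $F(x)=\Prob(\xi_1\le-x)$, we have
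\begin{equation}\label{eq:F}
xF(x)\le s_1\min\Big\{c,\sqrt{F(x)(1-F(x))}\Big\}\qquad(x\in\mathbb R).
\end{equation}
This is trivial for $x\le0$. For $x>0$, the first bound is Lemma~\ref{lem:key}. The second follows from $xF(x)\le-\mathrm{Cov}(\xi_1,\one\{\xi_1\le-x\})$.

Let $A$ be the empirically best of the arms $2,\dots,K$. Conditioning on those arms gives
\[
\Regret_P(\UA)\le\E\big[\Delta_AF(\Delta_A-\xi_A)\big]\le cs_1+\sum_{a\ge2}\E\big(\Delta_aF(\Delta_a-\xi_a)-cs_1\big)_+ .
\]
It remains to bound the $a$th summand by $cs_a$. Define
\[
\mathcal E=\{\Delta_aF(\Delta_a-\xi_a)>cs_1\},\qquad q=\Prob(\mathcal E),\qquad U=F(\Delta_a-\xi_a)\one_{\mathcal E}.
\]
We may assume that $q>0$, and we must show that
\[
D\coloneqq\Delta_a\E U-cs_1q-cs_a\le0 .
\]

If $s_1\le2qs_a$, apply Lemma~\ref{lem:key} to the differences between arms $1$ and $a$:
\[
\Delta_a\E U\le c\sqrt{s_1^2+s_a^2}\le c\Big(s_a+\frac{s_1^2}{2s_a}\Big)\le c(s_a+qs_1).
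\]

Now suppose that $s_1>2qs_a$. Put $z=\min\{c,\sqrt{\E[U(1-U)]/q}\}$ and $y=\min\{q,1/2\}$. By \eqref{eq:F} and the Cauchy--Schwarz inequality,
\[
\Delta_a\E U=\E[(\Delta_a-\xi_a)U]+\E[\xi_aU]\le s_1qz+s_a\sqrt{\Var U}.
\]
Since $\E U\le q$,
\[
\Var U=\E U\,(1-\E U)-\E[U(1-U)]\le y(1-y)-yz^2 .
\]
Using $\sqrt{\Var U}-c\le(\Var U-c^2)/(2c)$ and $s_1q\ge2y^2s_a$, we get
\begin{align*}
\frac{2c}{s_a}D&\le y(1-y)-yz^2-c^2-4cy^2(c-z)\\
&=y(1-y)(1-4c^2y)-c^2-y(z-2cy)^2\\
&\le y(1-y)(1-0.72y)-0.18 .
\end{align*}
The numbers $1.72y$, $1-y$, and $1-0.72y$ are nonnegative and sum to $2$, so their product is at most $8/27$. As $8/(27\cdot1.72)<0.18$, we conclude that $D\le0$.
\end{proof}

\section{Extension to Known Variances}\label{sec:known}
We return to two arms and allow the algorithm to depend on $\bs$. Consider the auxiliary problem of guessing the sign of $\E X$ from $k$ i.i.d.\ copies of $X$, where a wrong guess costs $|\E X|$. Let $r_k$ be its minimax risk over randomized rules and all distributions with variance one. Put $c^\star=\inf_{k\ge1}\sqrt k\,r_k$.

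\begin{theorem}[Known variances]\label{thm:known}
For every $\bs\in(0,\infty)^2$,
\[
\lim_{T\to\infty}\sqrt T\,\inf_\pi R_T(\pi,\bs)=c^\star\big(\sigma(1)+\sigma(2)\big),\qquad \frac1{\sqrt{8e}}\le c^\star\le\frac14 .
\]
Nonadaptive algorithms with the Neyman proportions approach this limit.
\end{theorem}

\begin{proof}
Given an algorithm and a sample $X_1,\dots,X_T$ with variance one, report the outcome $\sigma(1)X_t$ when $A_t=1$ and $-\sigma(2)X_t$ when $A_t=2$. This simulates a model in $\calP_\bs$ with $\mu(1)-\mu(2)=(\sigma(1)+\sigma(2))\E X$. Hence $R_T(\pi,\bs)\ge(\sigma(1)+\sigma(2))r_T$, and $\sqrt T\,r_T\ge c^\star$.

Conversely, fix $k$ and draw arm $a$ exactly $n(a)=k\lfloor w^*(a)T/k\rfloor$ times. Form the $k$ differences of block means as in the proof of Theorem~\ref{thm:upper}. Their variance is known and equals
\[
k\sum_a\frac{\sigma^2(a)}{n(a)}\sim\frac{k(\sigma(1)+\sigma(2))^2}T .
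\]
Standardize them and apply a sign rule with risk at most $r_k+\varepsilon$. The resulting algorithm has $B(\pi,\bs)\le\sqrt k(r_k+\varepsilon)(\sigma(1)+\sigma(2))$. Letting $\varepsilon\to0$ and taking the infimum over $k$ proves the limit.

To bound $c^\star$ from below, take $X=\pm I/\sqrt{b(1-b)}$, where $I$ is Bernoulli$(b)$ and $b=1/(2k)$. Under either sign, the sample is all zeros with probability $(1-b)^k$. On that sample, any rule errs with probability at least $1/2$ for one of the signs. So $r_k\ge c_k/2$, and \eqref{eq:cnlimit} gives $c^\star\ge1/\sqrt{8e}$.

To bound $c^\star$ from above, take $k=1$. Guess a positive sign with probability $(1+X)/2$, clipped to $[0,1]$. If $\mu=\E X>0$, we use the bound $\E Z_+\le(\E Z+\sqrt{\E Z^2})/2$ of \citet{Scarf1958}. The error probability is at most
\[
\frac12\E(1-X)_+\le\frac{\sqrt{1+(\mu-1)^2}-(\mu-1)}4=\frac1{4\big(\sqrt{1+(\mu-1)^2}+\mu-1\big)}\le\frac1{4\mu}.
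\]
The case $\mu<0$ is symmetric, so $r_1\le1/4$.
\end{proof}

Since $1/\sqrt{8e}>0.214>\max_xx\Phi(-x)$, Gaussian outcomes are not least favorable even when the variances are known.

\section{Conclusion}
When only finiteness of the variances is assumed, the uniform allocation is exactly minimax for the simple regret relative to the sum of the standard deviations. This holds among all adaptive algorithms, for any number of arms $K$ and any budget divisible by $K$. For two arms, fixed proportions attain every feasible asymptotic guarantee that vanishes with the variances. A worst-case gain from estimating the Neyman proportions therefore requires assumptions beyond finite variances.

We have not determined the exact value for budgets not divisible by $K$, where our bounds differ by a factor $1+O(K/T)$. The value of $c^\star$ within $[1/\sqrt{8e},1/4]$ also remains open.

\end{document}
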